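# Quadratic Minimization Under DNNF Constraints: √2 Is the Threshold for Monotone Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Koriche, Le Berre, Lonca and Marquis showed that a quadratic cost function with $k$ binary scopes can be minimized under a `DNNF` constraint $C$ in $O(4^k|C|)$ time. We determine how far the base 4 can be lowered by monotone algorithms, a class that includes dynamic programming with minimum and addition. For instances of size $n$ with arbitrary nonnegative costs, we give such an algorithm using $O(2^{k/2+8\sqrt{k\log n}}\,n^4)$ operations. We then construct `OBDD` instances with submodular costs, and with $k/\log n$ arbitrarily large, on which every monotone real circuit needs $2^{k/2+\frac14\sqrt{k\log n}}$ gates, even to recognize a zero optimum. So, allowing a polynomial factor in $n$, monotone algorithms achieve every base above $\sqrt2$, but not $\sqrt2$ itself. The same bounds hold for the `DNNF` size of $C$ conjoined with $k$ binary constraints. For polynomially bounded integer costs, we use a recent tensor contraction theorem to show that non-monotone algorithms achieve every base above 1.

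## 1 INTRODUCTION

Knowledge compilation is useful when many optimization queries are posed over the same feasible set. Once that set is compiled into a `DNNF` circuit [4], linear cost functions can be minimized in linear time [5]. Preferences, however, often involve interactions. In a product configurator, for example, two options may carry a surcharge only when chosen together. Such interactions make the query NP-hard, so it matters how much each one adds to the running time.

Koriche et al. [10] proved that the query is fixed-parameter tractable in the number $k$ of binary scopes. They condition on both variables of every scope and solve $4^k$ linear problems. Conditioning on one variable per scope gives $2^k$. If the scopes are disjoint, no smaller set of variables makes the cost linear, so one might expect the base 2 to be final.

In this paper, we show that cutting the circuit into pieces lowers the base to $\sqrt2+\varepsilon$, at the price of a factor $n^{O(1/\varepsilon)}$. Our main result is a matching lower bound. For monotone algorithms, the base $\sqrt2$ cannot be reached, and the degree of the polynomial factor must grow as $1/\varepsilon$. The bound is unconditional. It allows unlimited preprocessing of the constraint and the binary potentials, and it applies to approximation within any factor.

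We also examine the role of monotonicity. If the task is to output a `DNNF` circuit for $C$ conjoined with $k$ binary constraints, the lower bound applies to all algorithms. If the task is to compute the optimum for small integer costs, the algebraic methods of [13, 15] get past it.

## 2 THE FRAMEWORK

Logarithms are in base 2, and $[m]=\{1,\dots,m\}$. A `DNNF` circuit is built from constants, literals, or-nodes and and-nodes, where the children of an and-node mention disjoint sets of variables. We write $\mathit{Var}(g)$ for the variables below a node $g$, and $|C|$ for the number of arcs of $C$. As in [10], `OBDD` is the sublanguage of ordered binary decision diagrams, and `acy-SDNNF` is that of tree-shaped circuits respecting a vtree.

**Definition 1.** An *instance* consists of a `DNNF` circuit $C$ over Boolean variables $X$ and a cost function
$$f=\sum_{x\in X}u_x+\sum_{j=1}^k f_j ,\qquad k\ge1 .$$
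Each $u_x$ depends only on $x$, and each $f_j$ on two variables, called its *scope*. Costs are nonnegative rationals or $\infty$. The *size* is $n=|C|+|X|+k$, and the *optimum* is the minimum of $f$ over the models of $C$.

The next model is that of monotone real circuits [14].

**Definition 2.** Fix $C$ and $f_1,\dots,f_k$. A *monotone circuit* takes the unary costs as inputs. Each gate computes an arbitrary nondecreasing function of two earlier values in $\mathbb R\cup\{\infty\}$. The circuit *recognizes zero* if its output is 0 when the optimum is 0, and is positive otherwise.

Gates may take minima or maxima, add, round, or compare with a constant. They may not subtract one computed value from another. The circuit may depend in any way on $C$ and the $f_j$. A circuit that approximates the optimum within a finite factor recognizes zero.

## 3 DECOMPOSING HARD CONSTRAINTS

We may assume that $C$ is satisfiable, and we first put it in a normal form.

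Propagate the constants. Make the circuit *smooth* by conjoining formulae $x\vee\neg x$, so that the children of each or-node mention the same variables and the root mentions all of $X$. Make the and-nodes binary.

Next, for each occurrence of a variable $x$ in a binary scope, create a fresh copy of $x$ with zero unary cost, called a *port*. Replace the literal $x$ by the conjunction of $x$ and its ports, and replace $\neg x$ by the conjunction of their negations. Move each $f_j$ to its two ports.

These steps preserve the models and their costs, up to the copies. The new circuit has $O(n^2)$ arcs and no constants. There are $2k$ ports, and the scopes are disjoint.

A *proof tree* starts at the root and keeps one child of each or-node and both children of each and-node that it reaches. Its leaves contain exactly one literal per variable. The assignments obtained in this way are exactly the models of $C$.

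**Definition 3.** Fix an integer $r\ge1$, and let $\Delta=4k/r+1$. For a set $B$ of nodes and $g\in B$, let $H_g$ consist of the maximal nodes of $B$ strictly below $g$ in the reachability order. The *block* of $g$ is
$$X_g=\mathit{Var}(g)\setminus\bigcup_{h\in H_g}\mathit{Var}(h).$$
We call $B$ a *frame* if:

1. $B$ contains the root and at most $r$ other nodes;
2. any two nodes of $B$ have disjoint variable sets, unless one is below the other;
3. every block contains at most $\Delta$ ports.

The nodes of a frame that mention a given variable form a chain, and the variable belongs only to the block of the lowest one. Hence the blocks partition the variables.

Let $C_g$ be the subcircuit rooted at $g$, with the nodes of $H_g$ replaced by $\top$ and the remaining literals outside $X_g$ replaced by $\bot$. It is a `DNNF` circuit over $X_g$, which depends on $B$.

**Proposition 1.** *$C$ is equivalent to the disjunction, over all frames $B$, of $\bigwedge_{g\in B}C_g$.*

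**Proof** Suppose an assignment satisfies every $C_g$ of a frame. By induction from the bottom of $B$, it satisfies every node $g\in B$ in $C$, including the root.

Conversely, take the proof tree of a model, and let $\theta=\lceil 2k/r\rceil$. Traverse the tree bottom-up. Select a node whenever its subtree has at least $\theta$ unclaimed port leaves, and let it claim them. At most $r$ nodes are selected. Since every node of the tree has at most two children, each selected node claims at most $\max(1,2\theta-2)\le\Delta$ ports. Let $B$ consist of these nodes and the root, which claims any remaining ports.

Two nodes of the tree that are not ancestor and descendant have disjoint, nonempty variable sets. So reachability on $B$ agrees with ancestry in the tree, and $B$ is a frame. The part of the tree between $g$ and $H_g$ shows that the model satisfies $C_g$. □

For an assignment $a$ to the ports of $X_g$, let $T_g(a)$ be the least unary cost of a model of $C_g$ extending $a$. To compute it, evaluate $C_g$ with $\vee,\wedge,\top,\bot$ read as $\min,+,0,\infty$. A literal receives its unary cost, or $\infty$ if it contradicts $a$. This takes $O(n^2)$ operations.

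The evaluation is correct because the variable sets of the leaves of a partial proof tree rooted at $g$ partition $\mathit{Var}(g)$. Every tree of $C_g$ that avoids $\bot$ therefore charges each variable of $X_g$ exactly once.

## 4 ARRANGING BINARY SCOPES

A frame defines a multigraph whose vertices are its blocks and whose $k$ edges are the scopes. Loops count twice in a degree, so all degrees are at most $\Delta$. We need an order of the blocks that leaves few scopes unfinished at any time.

**Example 1.** If every pair among $s$ blocks shares the same number of scopes, then $k\,i(s-i)/\binom s2$ scopes leave the first $i$ blocks. For large $s$, this peaks at about $k/2$.

No multigraph is much worse than this example.

**Proposition 2.** *The vertices of a multigraph with $k$ edges and maximum degree at most $\Delta$ can be ordered so that at most $k/2+\Delta$ edges leave each prefix.*

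**Proof** Ignore isolated vertices. For a vertex set $S$, let $D$ be the sum of its degrees and $e$ the number of edges inside it. Put $\varphi(S)=D^2/(4k)-e$. The number of edges leaving $S$ is
$$D-2e=D-\frac{D^2}{2k}+2\varphi(S)\le \frac k2+2\varphi(S). \tag{1}$$

Start with all vertices, where $\varphi=0$, and remove them one at a time. By averaging, the current set $S$ contains a vertex $v$, of degree $\delta$, whose degree inside $S$ is at most $2e\delta/D$. Remove that vertex. Then
$$\varphi(S\setminus\{v\})\le\frac{(D-\delta)^2}{4k}-e\Big(1-\frac{2\delta}{D}\Big)=\Big(1-\frac{2\delta}{D}\Big)\varphi(S)+\frac{\delta^2}{4k}.$$

While $D\ge2\Delta$, the coefficient of $\varphi(S)$ lies in $[0,1]$. After each such step, $\varphi$ is therefore at most $\sum_v\deg(v)^2/(4k)\le\Delta/2$, and (1) gives the bound. Once $D<2\Delta$, at most $\min(k,2\Delta)\le k/2+\Delta$ edges leave each later set. The removal order is the required order. □

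## 5 COMPLEXITY RESULTS

### 5.1 Quadratic Minimization under DNNF

**Theorem 1.** *For every integer $r\ge1$, the optimum can be computed with*
$$O\big(2^{k/2+8k/r}\,n^{2r+2}\big)$$
*minimum and addition operations, where the implied constant is absolute. In particular, $O(2^{k/2+8\sqrt{k\log n}}\,n^4)$ operations suffice. The conjunction of $C$ with any $k$ binary constraints has a `DNNF` circuit of size within the same bounds.*

**Proof** By Proposition 1, it suffices to minimize within each frame. Order its blocks as in Proposition 2. Let $P_i$ be the ports of block $i$. Let $F_i$ be the ports in the first $i$ blocks whose scopes also meet a later block. Thus $|P_i|\le\Delta$, $|F_i|\le k/2+\Delta$, and $F_i\subseteq F_{i-1}\cup P_i$.

Set $A_0=0$. For each assignment $y$ to $F_i$, compute
$$A_i(y)=\min_z\Big(A_{i-1}(z|_{F_{i-1}})+T_i(z|_{P_i})+\sum_j f_j(z)\Big). \tag{2}$$
Here $z$ ranges over the assignments to $F_{i-1}\cup P_i$ extending $y$, and $j$ over the scopes completed by block $i$. By induction, $A_i(y)$ is the least cost of satisfying the first $i$ blocks consistently with $y$, including all completed scopes. The last table gives the optimum for the frame.

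Each block takes $O(n^22^{k/2+2\Delta})$ operations. If the normal form has at most $\gamma n^2$ nodes, the total number of blocks over all frames is at most
$$\sum_{i=0}^r(i+1)\frac{(\gamma n^2)^i}{i!}=O(n^{2r}).$$
This proves the first bound. The second follows with $r=\lceil2\sqrt{k/\log n}\,\rceil$.

For the conjunction, read $\min$ as $\vee$ and $+$ as $\wedge$ in (2), with $A_0=\top$. Replace $T_i(a)$ by the circuit of block $i$ with the values $a$ substituted for its ports. Replace $f_j(z)$ by the truth value of the $j$th constraint. The new conjunctions are decomposable because the blocks are disjoint. The disjunction over all frames is the required circuit. □

The sequence of operations depends only on $C$ and the scopes, so it is a monotone circuit. Generating it and recovering a minimizer add only a polynomial factor to the running time.

### 5.2 Lower Bounds under OBDD

We encode a labeling problem on a fixed connected loopless multigraph $G=(V,E)$ with $|V|\ge2$. Write $E(v)$ for the edges at $v$. A *table* $\lambda$ gives a value $\lambda(v,a)\in\{0,1\}$ for each $v\in V$ and $a\in[m]^{E(v)}$. It is *solvable* if some $x\in[m]^E$ satisfies $\lambda(v,x|_{E(v)})=0$ for all $v$.

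Call $G$ *$w$-robust* if deleting fewer than $w$ edges always leaves a component with more than half of the vertices. The next proposition is a form of lifting for Tseitin formulae [6, 7, 11]. We need the exact exponent, so a full proof is given in the Appendix.

**Proposition 3.** *Let $G$ be $w$-robust, for a positive integer $w$. A monotone circuit that outputs 0 on solvable tables and a positive value on all others has at least $m^w/(\log m)^{O(1)}$ gates as $m\to\infty$. The constants depend only on $G$.*

Order the vertices of $G$ and divide its edges into *links* and *chords*, where links may only join consecutive vertices. An `OBDD` can hold the label of a link in its state, so only chords will need binary scopes.

**Proposition 4.** *Let $G$ be $w$-robust, with $q\ge1$ chords and maximum degree $D$. For each $b\ge1$, there is an `OBDD` $C$ with $k=qb$ disjoint scopes, each carrying the submodular potential $|x-x'|$, such that $n=\Theta(2^{Db})$ and both of the following have size at least $2^{wb-O(\log b)}$:*

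1. *every monotone circuit that recognizes zero, even for unary costs in $\{0,1\}$;*
2. *every `DNNF` circuit for the conjunction of $C$ with the $k$ equivalences $x\leftrightarrow x'$.*

**Proof** Let $m=2^b$. Give each link $b$ Boolean variables, and give each chord $b$ variables at each end. The variables at a vertex $v$ encode an element of $[m]^{E(v)}$. Add a *selector* variable $\sigma_{v,a}$ for every $v$ and $a\in[m]^{E(v)}$. The constraint $C$ requires $\sigma_{v,a}=1$ whenever the variables at $v$ encode $a$.

The `OBDD` treats the vertices in order. On reaching $v$, it remembers the labels of the incoming links. It reads the chord variables at $v$ and the outgoing links, tests the appropriate selector, and then retains only the outgoing labels. This uses $O(m^{\deg v})$ nodes. There are also at least $m^D$ selectors, so $n=\Theta(m^D)$.

Put $|x-x'|$ on corresponding bits at the two ends of each chord. Charge $\lambda(v,a)$ for $\sigma_{v,a}=1$, and let all other unary costs be zero. The optimum is zero exactly when $\lambda$ is solvable. Proposition 3 gives the first claim.

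Now take a `DNNF` circuit for the conjunction. Replace each positive selector literal by $\lambda(v,a)$ and every other literal by 0. Read $\vee,\wedge,\top,\bot$ as $\min,\max,0,1$. By decomposability, the output is 0 exactly when some model sets every selector of cost 1 to false, that is, when $\lambda$ is solvable. This monotone circuit has size linear in that of the `DNNF` circuit, which proves the second claim. □

We now need a graph whose robustness exceeds half its number of chords by much more than its degree. A complete graph does not suffice, since its excess is only proportional to its degree. We obtain a larger excess by replacing groups of its chords with thick paths of links.

**Theorem 2.** *For every even $t\ge4$, there is an infinite family of instances as in Proposition 4, with $k/\log n\to t^2/4$, for which both sizes in that proposition are at least*
$$2^{\,k/2+\frac14\sqrt{k\log n}}.$$

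**Proof** Let $G_t$ have vertex set $[t]\times[t]$, ordered row by row. Join every two vertices in different rows by a chord. Join consecutive vertices within a row by $\binom t2$ parallel links. Then
$$q=\frac{t^3(t-1)}2,\qquad D=2t(t-1).$$

We claim that $G_t$ is $(t^4/4)$-robust. Suppose that deleting a set $J$ of edges leaves no component with more than $t^2/2$ vertices. At least $t^4/4$ unordered pairs of vertices are then separated. Each separated pair from different rows is a chord in $J$. If a row contains a separated pair, two consecutive vertices of that row are separated, and all $\binom t2$ links between them lie in $J$. These links are as numerous as all the pairs in the row. Hence $|J|\ge t^4/4$.

By Proposition 4, the logarithm of either size is at least
$$\frac{t^4b}{4}-O(\log b)=\frac k2+\frac{t^3b}{4}-O(\log b).$$
On the other hand, $\log n=2t(t-1)b+O(1)$. It follows that $k/\log n\to t^2/4$ and
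$$\sqrt{k\log n}=t^2(t-1)b+O(1).$$
Since $t^3>t^2(t-1)$, the bound holds for all sufficiently large $b$. □

On these families $k\ge\log n$, so Theorems 1 and 2 give complexity $2^{k/2+\Theta(\sqrt{k\log n})}$, with absolute constants. They also determine how the base depends on the polynomial factor.

**Corollary 1.** *For an integer $d\ge1$, let $c_d$ be the infimum of the numbers $c$ such that every instance has a monotone circuit of size $O(c^kn^d)$ recognizing zero. Then $c_1\ge2$, and*
$$\frac12+\frac1{64d}\ \le\ \log c_d\ \le\ \frac12+\frac{16}{d-3},$$
*where the upper bound requires $d\ge4$. The same bounds hold for the `DNNF` size of a conjunction with $k$ binary constraints. Even for `acy-SDNNF` constraints, no base below $\sqrt2$ is possible for either task.*

**Proof** For the upper bound, take $r=\lfloor d/2\rfloor-1$ in Theorem 1. For the lower bound, take logarithms in Theorem 2, divide by $k$, and pass to the limit:
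$$\log c+\frac{4d}{t^2}\ge\frac12+\frac1{2t}.$$
Now set $t=16d$.

For $d=1$, apply Proposition 4 to a triangle with two links and one chord. It is 3-robust, with $k=b$ and $n=\Theta(4^b)$. This forces $c\ge2$.

Finally, take the complete graph on an even number $t$ of vertices, with all edges chords. Counting separated pairs shows that it is $(t^2/4)$-robust. The constraint of Proposition 4 is then a conjunction of ordered decision trees on disjoint variables, which is an `acy-SDNNF` circuit of size $O(2^{(t-1)b})$. Thus $\binom t2\log c+d(t-1)\ge t^2/4$. Letting $t$ grow gives $c\ge\sqrt2$. □

### 5.3 Minimization with Subtraction

For small integer costs, frames also allow us to apply the recent algorithms for tensor contraction [13, 15]. We use the following special case of [15, Corollaries 38(b) and 42(a)]. Only Theorem 3(1) depends on this preprint.

**Fact.** *Consider a loopless multigraph without isolated vertices, with at most $L$ edges and degrees at most $\Delta$. Each vertex $v$ has an explicit table $Q_v:\{0,1\}^{E(v)}\to\mathbb Z[\xi]$, whose entries are 0 or powers $\xi^j$ with $j\le R$. Then $\sum_{y\in\{0,1\}^E}\prod_vQ_v(y|_{E(v)})$ can be computed in time $2^{O(L/\sqrt{\log(2+L/\Delta)})}(L+R)^{O(1)}$.*

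**Theorem 3.** *Suppose all finite costs are integers between 0 and $W$.*

1. *For every $\varepsilon>0$, there is a $d$ such that the optimum can be computed in time $O((1+\varepsilon)^k(n+W)^d)$.*
2. *If a single $d$ works for every $\varepsilon$, then for each fixed $\kappa$, cliques of size $\kappa$ can be detected in polynomial time with an exponent independent of $\kappa$.*

**Proof** For (1), fix $r$. If $k<r$, use conditioning. Otherwise $\Delta\le5k/r$, and we treat each frame as follows.

For a scope joining two blocks, let its edge carry the value of one port, and charge its potential to the block of the other port. Charge a scope lying within one block to that block. Given values $y$ on the edges at $g$, let $\mu_g(y)$ be the minimum of $T_g(a)$ plus the potentials charged to $g$, over all $a$ consistent with $y$. These tables take $2^{2\Delta}(n+W)^{O(1)}$ time to build.

Set $Q_g(y)=\xi^{\mu_g(y)}$, with $\xi^\infty=0$. Blocks without edges to other blocks contribute constant factors. The sum of products has nonnegative coefficients, so its least exponent is the optimum for the frame, and it vanishes if that optimum is infinite. By the Fact, with $L=k$ and $R=nW$, all frames together take time
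$$2^{O(k/\sqrt{\log(2+r/5)})}\,n^{2r}(n+W)^{O(1)}.$$
Choose $r$ large enough for the given $\varepsilon$.

For (2), take a simple graph, padded to $m=2^b$ vertices. For each pair $i<j$ in $[\kappa]$, use $2b$ fresh variables to name candidates for the $i$th and $j$th clique vertices, and require them to be adjacent. This is an `OBDD` of size $O(\kappa^2m^2)$. Tie the copies of each candidate together with potentials $|x-x'|$, using $k\le\kappa^2b$ scopes. The optimum is zero exactly when a clique exists. With $1+\varepsilon=2^{1/\kappa^2}$, the running time is $O(m^{2d+1})$ for each fixed $\kappa$. □

## 6 DISCUSSION

Table 1 summarizes the results for bounds of the form $c^k$ times a polynomial.

| Task | Achievable base | Lower bound |
|---|---|---|
| Monotone minimization, exact or approximate | $\sqrt2+\varepsilon$, with degree $O(1/\varepsilon)$ | Degree $\Omega(1/\varepsilon)$; base $\sqrt2$ is impossible |
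| `DNNF` for $C$ and $k$ binary constraints | $\sqrt2+\varepsilon$, with degree $O(1/\varepsilon)$ | The same |
| Unrestricted minimization, polynomially bounded integer costs | $1+\varepsilon$, using [15] | Unbounded degree, unless Clique is nonuniformly FPT |

Table 1: The dependence on the number $k$ of binary scopes.

**Related Work.** The starting point is Theorem 1 of [10]. Frames adapt the decomposition of branching programs by Borodin, Razborov and Smolensky [1], which Nagao, Seto and Teruyama [12] used for satisfiability algorithms. They are also close to the rectangle covers of `DNNF` circuits in [2].

The constant $1/2$ has a precedent in Harvey and Wood's computation of the treewidth of the line graph of a complete graph [8]. Brand et al. [3] use that result to build arithmetic circuits for tensors. Komarath, Pandey and Rahul [9] characterize the monotone arithmetic complexity of homomorphism polynomials by treewidth.

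Proposition 3 follows the lifting method of Garg et al. [7] and its sunflower version by Lovett et al. [11]. Tight lifting for monotone real circuits was proved by de Rezende et al. [6], and we claim no novelty for that principle. Applied to complete graphs, these earlier tools already point to $\sqrt2$ as a lower bound. The contributions here are the algorithm approaching it for every `DNNF` circuit and every arrangement of scopes, and the graphs $G_t$, which show that the second term in its exponent is necessary.

**Perspectives.** The constant in front of $\sqrt{k\log n}$ remains undetermined. The running time in Theorem 3 is polynomial in $W$, and we do not know whether an unrestricted exact algorithm can beat $\sqrt2$ when costs are written in binary.

## APPENDIX

Let $N=|E|$. A *sunflower with core $\rho$* is a set of elements of $[m]^E$ that extend the partial assignment $\rho$ and differ pairwise in every coordinate outside its domain.

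**Lemma 1.** *Let $U\subseteq[m]^E$ be linearly ordered, and let $p\ge1$. Each $x\in U$ can be given a restriction $\rho(x)$ so that at most $(2pN)^N$ distinct restrictions are used and the following holds. Whenever $\rho(x)\ne x$, the set $U$ contains a sunflower with core $\rho(x)$ and $p$ members, none later than $x$.*

**Proof** For each non-total $\rho$, scan its extensions in $U$ in order. Keep an element if it differs from all previously kept elements in every unassigned coordinate. Stop once $p$ elements are kept, and call the kept set $M(\rho)$.

Given $x$, start with $\rho=\varnothing$. Stop if $\rho=x$, or if $M(\rho)$ has $p$ members, none later than $x$. Otherwise the scan reached $x$. So $x$ agrees with a member of $M(\rho)$, possibly itself, in an unassigned coordinate. Add that coordinate of $x$ to $\rho$ and repeat.

Each $\rho$ has at most $pN$ possible successors. Hence at most $\sum_{j=0}^N(pN)^j\le(2pN)^N$ restrictions occur. □

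**Proof (of Proposition 3)** Note that $w\le N$. For $I\subseteq E$ with $|I|<w$, let $\beta(I)$ be the component of $G-I$ containing more than half of the vertices. If $I\subseteq J$ and $|J|<w$, then $\beta(J)\subseteq\beta(I)$. Put
$$p=\lceil2^{N+1}N\ln(2m)\rceil+1,\qquad K=4^N(2pN)^N=(\log m)^{O(1)}.$$
Let $s$ count the nodes of the circuit, including the inputs it uses. This is at most three times the number of gates, plus one. It suffices to derive a contradiction from $sK^3<m^w$.

*Test tables.* For $x\in[m]^E$, let $\lambda^x(v,a)=0$ exactly when $a=x|_{E(v)}$. This table is solvable.

Fix a vertex $v_0$. Give it charge 1, and give the other vertices charge 0. A vector $z\in\mathbb F_2^E$ *violates* $v$ if $\sum_{e\in E(v)}z_e$ differs from the charge of $v$. Every $z$ violates an odd number of vertices. If $z$ violates only $u$, flipping it along a path from $u$ to $v$ gives a vector violating only $v$. Starting from $z=0$, we can thus make any vertex the only violated one.

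For $y:E\times[m]\to\mathbb F_2$, write $y[x]=(y(e,x_e))_{e\in E}$. Let $\lambda^y(v,a)=1$ exactly when the values $y(e,a_e)$, $e\in E(v)$, violate $v$. This table is not solvable.

*Cores.* Process the nodes in topological order, maintaining a set $U$ that starts as $[m]^E$. At node $g$, assign to each current $x\in U$ a restriction $\rho_g(x)$, with domain $I_g(x)$:

- If $g$ is the input $(v,a)$, take $\rho_g(x)=a$ when $x$ extends $a$, and $\rho_g(x)=\varnothing$ otherwise. Set $J_g(x)=I_g(x)$.
- If $g$ has predecessors $g_1,g_2$, partition $U$ according to the pair $(I_{g_1}(x),I_{g_2}(x))$. Order each class by increasing $g(\lambda^x)$ and apply Lemma 1, fixing the sunflowers it provides. Set $J_g(x)=I_g(x)\cup I_{g_1}(x)\cup I_{g_2}(x)$.

Then delete from $U$ every $x$ with $|J_g(x)|\ge w$.

Each map $\rho_g$ takes at most $K$ values. So every element deleted at $g$ extends one of at most $K^3$ partial assignments, each fixing at least $w$ coordinates. In total, at most $sK^3m^{N-w}<m^N$ elements are deleted. Fix a survivor $x_0$. Let $o$ be the output node, and fix a vector $z_0$ whose only violated vertex lies in $\beta(I_o(x_0))$.

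*Choice of $y$.* Call $y$ *rich* if, for every sunflower fixed above, the vectors $y[x']$ of its members realize every bit pattern outside the domain of its core. For uniformly random $y$, these $p$ patterns are independent and uniform. There are at most $sm^N\le m^{2N}$ sunflowers, so
$$\Pr[y\text{ is not rich}]\le m^{2N}2^N(1-2^{-N})^p<2^{-N}.$$
Since $\Pr[y[x_0]=z_0]=2^{-N}$, we can fix a rich $y$ with $y[x_0]=z_0$.

*Descent.* We move from the output towards the inputs, maintaining a pair $(g,x)$ such that:

1. $x$ is still in $U$ after $g$ is processed;
2. $g(\lambda^x)<g(\lambda^y)$;
3. $y[x]$ violates exactly one vertex, which lies in $\beta(I_g(x))$.

These conditions hold for $(o,x_0)$.

Suppose they hold at a gate $g$. Choose $v\in\beta(J_g(x))\subseteq\beta(I_g(x))$. Flip $y[x]$ along a path in $G-I_g(x)$ from its violated vertex to $v$. The resulting vector $z$ violates only $v$ and agrees with $y[x]$ on $I_g(x)$.

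Since $|I_g(x)|<w\le N$, a sunflower was fixed for $x$ at $g$. By richness, one of its members $x'$ has $y[x']=z$. By the ordering of the class,
$$g(\lambda^{x'})\le g(\lambda^x)<g(\lambda^y).$$
As $g$ is nondecreasing, some predecessor $g_i$ satisfies $g_i(\lambda^{x'})<g_i(\lambda^y)$.

The element $x'$ was in $U$ when $g$ was reached, so it survived $g_i$. It is in the same class as $x$, so $I_{g_i}(x')=I_{g_i}(x)\subseteq J_g(x)$, and therefore $v\in\beta(I_{g_i}(x'))$. Thus $(g_i,x')$ satisfies all three conditions.

Eventually we reach an input $g=(v,a)$. Condition 2 says that $x$ extends $a$ and that $y[x]$ violates $v$. Hence $I_g(x)=E(v)$, and Condition 3 puts $v$ in $\beta(E(v))$. But $v$ is isolated in $G-E(v)$, whereas $\beta(E(v))$ has at least two vertices. This is the required contradiction. □
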